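\documentclass[1p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}
\title{The exact almost sure critical order of sample moments:\\
a distribution-free criterion, an integral test and iterated logarithm laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the sample moment $S(n,q)=\sum_{i\le n}X_i^q/n$ of positive i.i.d.\ variables when the order $q$ grows with $n$. For log-exponential-power laws, Angeletti, Bertin and Abry showed that $S(n,q)$ almost surely follows a truncated moment up to a factor $n^{o(1)}$, in a restricted range of orders. Here the logarithm of this factor is shown to obey a law of the iterated logarithm, uniformly over all $q\ge0$, which gives the exact range of validity of their theorem. Next, for every law with finite moments and every nondecreasing sequence $q_n$, a necessary and sufficient condition is given for $S(n,q)/\E X^q\to1$ almost surely, uniformly in $q\le q_n$. For smooth tails it becomes an explicit integral test. In the log-normal case, for instance, $q_n=\sqrt{2\ln n}-\sqrt{\ln\ln n+b\ln\ln\ln n}$ passes the test if and only if $b>2$. Finally, a strongly consistent estimator of the critical order is proposed, below which all moments are estimated with vanishing relative error.
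\end{abstract}
\end{frontmatter}

\section{Introduction}

\noindent{\bf Motivation.}\quad
Let $X_1,X_2,\dots$ be independent copies of a positive random variable $X=e^Y$ whose moments $m(q)=\E X^q$, $q\ge0$, are all finite. For fixed $q$, the sample moment
\[
S(n,q)=\frac1n\sum_{i=1}^nX_i^q
\]
converges to $m(q)$. For fixed $n$ and large $q$, it reflects only the largest observation. An observer who keeps collecting data therefore needs to know how fast $q$ may grow with $n$, and what $S(n,q)$ measures when $q$ grows faster. Since $nS(n,q)$ is the partition function of the Random Energy Model (REM) \cite{Derrida} at inverse temperature $q$, this is also a question about the location of a glass transition.

Angeletti, Bertin and Abry \cite{ABA} considered laws for which $-\ln\Pb(Y>y)$ behaves like $y^\rho$, $\rho>1$. They introduced a critical order $q_c(n)=(\ln n)^{1-1/\rho+o(1)}$ and a truncated moment $M_T(n,q)$, from which the upper tail of probability $1/n$ is removed. Their main theorem states that $\ln S/\ln n$ and $\ln M_T/\ln n$ have the same almost sure limit if $q=q_n\ll(\ln n)^{2-1/\rho-\epsilon}$ for some $\epsilon>0$. Both quantities diverge when $q_n\gg q_c(n)$, so the conclusion is read here in the stronger form
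\begin{equation}\label{eq:ABA}
\ln S(n,q_n)-\ln M_T(n,q_n)=o(\ln n)\qquad\text{a.s.}
\end{equation}
This is the precision of the almost sure free energy of the Gaussian REM \cite{OP}. It leaves open whether the relative error of $S(n,q_n)$ tends to zero.

Finer results are known in distribution and in probability. Fluctuations were determined in \cite{BKL} for the Gaussian REM and in \cite{BBM} for regularly varying log-tails; see also \cite{Janssen}. In particular, the weak law holds when $q/q_c$ stays below $1$, and stable limits appear beyond $q_c/2$. The practical consequences are discussed in \cite{RAT}. For general laws, $S(n,q)/m(q)$ is an average of importance sampling weights. Chatterjee and Diaconis \cite{CD} located the sample size at which such an average is accurate in probability, and the gap between their bounds was recently closed in \cite{BFMS}. Results of this kind do not control the exceptional times along one growing sample, and these times turn out to move the frontier.\\

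\noindent{\bf Goals, Contributions and Outline.}\quad
The goal is to solve the almost sure problem. Section~\ref{sec:RV} describes the laws considered, and Section~\ref{sec:crit} states three results.
First, Theorem~\ref{th:LIL} replaces $o(\ln n)$ in Eq.~\eqref{eq:ABA} by $\max(1,q/q_c)\ln\ln n$, with the best constant and with no restriction on $q$. As a consequence, for nondecreasing $q_n$, Eq.~\eqref{eq:ABA} holds exactly when $q_n=o(q_c\ln n/\ln\ln n)$.
Second, Theorem~\ref{th:general} characterizes the nondecreasing sequences for which $S(n,q_n)/m(q_n)\to1$ almost surely, with no regularity assumption on the law.
Third, Theorem~\ref{th:test} reduces this characterization to an integral test for smooth tails, which also decides when $S/M_T\to1$.
Section~\ref{sec:estim} gives a data-driven choice of the order. Proofs are in the appendices.

\section{Class of random variables}\label{sec:RV}

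\noindent{\bf Quantile representation.}\quad
Let $Q(u)=\inf\{x:\Pb(X>x)\le u\}$, $0<u<1$. This function is positive and nonincreasing, and $Q(u)>x$ if and only if $u<\Pb(X>x)$. Without loss of generality, $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Equivalently,
\[
Y_i=\varphi(T_i),\qquad \varphi(t)=\ln Q(e^{-t}),
\]
where the $T_i=-\ln U_i$ are standard exponential. Throughout, $\ell=\ln n$.\\

\noindent{\bf Regular tails.}\quad
Theorem~\ref{th:general} needs nothing more. The other results use one of the following conditions, where $\gamma>0$.
\begin{itemize}
\item[(H1)] On some half-line $[t_0,\infty)$, $t_0>0$, the function $\varphi$ is $C^1$, and $\varphi'$ is positive and regularly varying with index $-\gamma$.
\item[(H2)] In addition, $\varphi$ is $C^2$ there and $t\varphi''(t)/\varphi'(t)\to-\gamma$.
\end{itemize}
Under (H1), $\varphi'\to0$, so all moments are finite.\\

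\noindent{\bf Examples.}\quad
Write $\Pb(Y>y)=e^{-h(y)}$.
\begin{itemize}
\item The log-exponential-power laws of \cite{ABA} have $h(y)=y^\rho L(y)$, with $L$ twice differentiable and $yL'/L\to0$. Then $\varphi=h^{-1}$ and $\varphi'(t)\sim\varphi(t)/(\rho t)$. Hence \emph{all} these laws satisfy (H1), with $\gamma=1-1/\rho$.
\item If moreover $h$ is $C^2$ and $yh''/h'\to\rho-1$, then (H2) holds, because $t\varphi''/\varphi'=-hh''/h'^2$. This covers the log-normal law ($\gamma=1/2$), the log-Weibull laws, and densities of $Y$ proportional to $e^{-|y|^\rho}$.
\item Gamma, Weibull and half-normal variables $X$ lie outside the class of \cite{ABA}. They satisfy (H2) with $\gamma=1$.
\end{itemize}

\section{Critical order: truncated moments and the almost sure frontier}\label{sec:crit}

\subsection{Dominant contribution and truncation}

Put $f_q(t)=q\varphi(t)-t$ and $y^\dagger=\varphi(\ell)$. The moment and the truncated moment are
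\begin{equation}\label{eq:MT}
m(q)=\int_0^\infty e^{f_q(t)}dt,\qquad M_T(n,q)=\int_0^\ell e^{f_q(t)}dt .
\end{equation}
Under (H1), $M_T(n,q)=\E[X^q;Y\le y^\dagger]$ for large $n$.\footnote{In \cite{ABA} the values $Y<0$ are also removed. This changes $\ln M_T$ by $O(1)$ uniformly in $q$, and by $o(1)$ as $q\to\infty$.} The integrand is stationary at the truncation point when $q$ equals
\begin{equation}
q_c(n)=1/\varphi'(\ell)=h'(y^\dagger).
\end{equation}
This is the expression $\rho_l(y^\dagger)\theta(n)$ of the critical order used in \cite{ABA}.

One further quantity is needed, the height of the dominant contribution above the truncation point:
\begin{equation}\label{eq:Delta}
\Delta(n,q)=\sup_{0<t\le\ell}f_q(t)-f_q(\ell)=\sup_{0<t\le\ell}\big[\ell-t-q(y^\dagger-\varphi(t))\big].
\end{equation}
It is nonnegative and nonincreasing in $q$. Under (H2) and for large $n$, it vanishes when $q\ge q_c$. If $q/q_c\to1$ from below, then (cf.~\ref{app:saddle})
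\begin{equation}\label{eq:Deltaq}
\Delta(n,q)\sim\frac{\ell}{2\gamma}\Big(1-\frac q{q_c}\Big)^2 .
\end{equation}

\subsection{Distance between sample moment and truncated moment}

Let $D(n,q)=\ln S(n,q)-\ln M_T(n,q)$.

\begin{theorem}\label{th:LIL}
Assume \textup{(H1)}. With probability one,
\begin{equation}\label{eq:LIL}
\limsup_{n\to\infty}\ \sup_{q\ge0}\ \frac{|D(n,q)|}{\max\{1,q/q_c(n)\}\,\ln\ln n}=1,
\end{equation}
and, simultaneously for all sequences $q_n=\lambda_nq_c(n)$ with $\liminf\lambda_n>1$,
\begin{equation}\label{eq:LIL2}
\limsup_{n\to\infty}\frac{D(n,q_n)}{\lambda_n\ln\ln n}=1,\qquad
\liminf_{n\to\infty}\frac{D(n,q_n)}{(\lambda_n-1)\ln\ln\ln n}=-1 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:range}
Assume \textup{(H1)} and let $q_n\ge0$ be nondecreasing. If
\begin{equation}\label{eq:range}
q_n=o\Big(q_c(n)\frac{\ln n}{\ln\ln n}\Big),
\end{equation}
then $\sup_{0\le q\le q_n}|D(n,q)|=o(\ln n)$ a.s. Otherwise, $\limsup D(n,q_n)/\ln n>0$ a.s.
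\end{corollary}

Since $q_c\ln n=(\ln n)^{2-1/\rho+o(1)}$ in the setting of \cite{ABA}, Corollary~\ref{cor:range} contains their theorem and gives its exact range. The first limit in Eq.~\eqref{eq:LIL2} is an analogue of Chover's law for stable sums \cite{Chover}.

The proofs are in \ref{app:LIL}. All but about $\ln\ln n$ observations are controlled, for every $q$ at once, by a ratio inequality for the empirical distribution function \cite{Wellner}. The others are controlled by the maximum.

\subsection{Phase transition for the relative error}

From now on, $q_n\ge0$ is nondecreasing, at least from some rank on. Such a sequence is called \emph{admissible} if
\[
\sup_{0\le q\le q_n}\Big|\frac{S(n,q)}{m(q)}-1\Big|\longrightarrow0\qquad\text{a.s.}
\]

\subsubsection{Arbitrary laws}

Let $Z_q=X^q/m(q)$. For $x>0$, define
\begin{equation}\label{eq:Pi}
\Pi(x,q)=\max_{j=1,2,\dots}\Big[\frac{x}{2j}\,\Pb\Big(Z_q>\frac xj\Big)\Big]^j .
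\end{equation}
By Markov's inequality the bracket is at most $1/2$, so the maximum exists.

\begin{theorem}\label{th:general}
Let $X$ be any positive random variable with finite moments of all positive orders, and let $q_n$ be nondecreasing. The following are equivalent.
\begin{itemize}
\item[\textup{(a)}] $S(n,q_n)/m(q_n)\to1$ a.s.
\item[\textup{(b)}] The sequence $q_n$ is admissible.
\item[\textup{(c)}] $\E[Z_{q_n};Z_{q_n}>n]\to0$, and
\begin{equation}\label{eq:series}
\sum_n\frac{\Pi(\eps n,q_n)}n<\infty\qquad\text{for every }\eps\in(0,1].
\end{equation}
\end{itemize}
\end{theorem}

The proof is in \ref{app:general}. The first part of (c) is a truncated mean condition of the kind familiar from the weak law. In Eq.~\eqref{eq:series}, the $j$-th term of $\Pi$ accounts for $j$ observations that together cause a relative error of order $\eps$. A similar optimization appears in Lata\l a's moment formula \cite{Latala}. The use of dyadic blocks follows the criteria of Prokhorov and Nagaev \cite{Nagaev} for a fixed sequence of independent summands. Those criteria do not apply here, because every summand changes with $n$.

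The terms $j>1$ cannot be omitted. If $X$ is uniform on $(0,1)$, then $Z_q\le q+1$, so $\Pi(x,q)\le2^{-x/(q+1)}$. For $x\ge q+1\ge2$, the choice $j=\lceil2x/(q+1)\rceil$ and the bound $\Pb(X^q>1/2)\ge1/(2q)$ give $\Pi(x,q)\ge12^{-3x/(q+1)}$. Thus $q_n=o(n/\ln\ln n)$ is admissible. The sequence $q_n=n/\ln\ln n$ is not, although the term $j=1$ eventually vanishes.

\subsubsection{Regular tails: an integral test}

For regular tails, only $j=1$ and $\eps=1$ matter.

\begin{theorem}\label{th:test}
Let $q_n$ be nondecreasing.
\begin{itemize}
\item[\textup{(i)}] Under \textup{(H1)}, $q_n$ is admissible if and only if
\begin{equation}\label{eq:oneterm}
\frac{M_T(n,q_n)}{m(q_n)}\to1\qquad\text{and}\qquad\sum_n\Pb\big(X^{q_n}>n\,m(q_n)\big)<\infty .
\end{equation}
This holds if $\limsup q_n/q_c(n)<1$, and fails if $\limsup q_n/q_c(n)>1$.
\item[\textup{(ii)}] Under \textup{(H2)}, $q_n$ is admissible if and only if
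\begin{equation}\label{eq:test}
\sum_{n\ge2}\frac{e^{-\Delta(n,q_n)}}{n\sqrt{\ln n}}<\infty .
\end{equation}
If the series converges, then $S(n,q_n)/M_T(n,q_n)\to1$ a.s. If it diverges, then $\limsup S(n,q_n)/M_T(n,q_n)=\infty$ a.s.
\end{itemize}
\end{theorem}

The proof is in \ref{app:test}.

\subsubsection{Almost sure critical moment}

For $c\ge0$, let
\begin{equation}\label{eq:qcc}
q_n^{(c)}=q_c(n)\Big(1-c\sqrt{\frac{\gamma\ln\ln n}{\ln n}}\Big).
\end{equation}
Under (H2) this sequence is eventually increasing. By Eq.~\eqref{eq:Deltaq}, the general term in Eq.~\eqref{eq:test} is $n^{-1}\ell^{-(1+c^2)/2+o(1)}$. This locates the frontier.

\begin{corollary}\label{cor:c}
Under \textup{(H2)}, $q_n^{(c)}$ is admissible for $c>1$ and is not admissible for $c<1$.
\end{corollary}

For $0<c<1$, the ratio $S/m$ at order $q_n^{(c)}$ tends to $1$ in probability, yet it is almost surely unbounded (cf.~\ref{app:test}). The almost sure frontier thus lies strictly below the frontier for the weak law.

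The test also resolves the case $c=1$, as two examples show.
\begin{itemize}
\item \emph{Log-normal law}, with $Y$ standard normal. Here $h''(y)=1+O(y^{-2})$ and $q_c=\sqrt{2\ell}+O(\ln\ell/\sqrt\ell)$. Hence $\Delta(n,\sqrt{2\ell}-d)=d^2/2+o(1)$ for $1\le d\le\ln\ell$. Therefore
\[
q_n=\sqrt{2\ln n}-\sqrt{\ln\ln n+b\ln\ln\ln n}
\]
is admissible if and only if $b>2$.
\item \emph{Exponential law} for $X$. Here $\varphi(t)=\ln t$, $q_c=\ell$ and $\Delta=\ell-q-q\ln(\ell/q)$ for $0<q\le\ell$. Therefore
\[
q_n=\ln n-\sqrt{\ln n\,(\ln\ln n+b\ln\ln\ln n)}
\]
is admissible if and only if $b>2$.
\end{itemize}

\section{Estimation}\label{sec:estim}

\subsection{Definition}

The share of the largest observation,
\[
R(n,q)=\frac{\max_{i\le n}X_i^q}{\sum_{i\le n}X_i^q},
\]
is nondecreasing in $q$ and equals $1/n$ at $q=0$. This ratio is proposed as a convergence diagnostic in \cite{CD}. The results above supply a threshold for it that does not depend on the law:
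\[
\hat q_n=\sup\{q\ge0:R(n,q)\le(\ln n)^{-2}\}.
\]

\subsection{Performance: theoretical analysis}

\begin{proposition}\label{prop:est}
Under \textup{(H2)}, almost surely, $q_n^{(5/2)}\le\hat q_n\le q_n^{(3/2)}$ for all large $n$. Consequently,
\[
\frac{\hat q_n}{q_c(n)}\to1\qquad\text{and}\qquad\sup_{0\le q\le\hat q_n}\Big|\frac{S(n,q)}{m(q)}-1\Big|\to0\qquad\text{a.s.}
\]
\end{proposition}

The proof is in \ref{app:est}. The safety margin $q_c-\hat q_n$ is within a constant factor of the critical margin of Corollary~\ref{cor:c}.

\section{Conclusions}

The almost sure approximation of \cite{ABA} has been extended to all orders, with its exact error and its exact range of validity. Almost sure convergence of the relative error has been characterized for every law with finite moments. For smooth tails, the frontier lies below $q_c(n)$ at relative distance $\sqrt{\gamma\ln\ln n/\ln n}$. These results are asymptotic and concern independent observations. Correlated time series, which \cite{ABA} explores numerically, and the finite sample behaviour of $\hat q_n$ are not treated.

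\appendix

\section{Saddle-point estimates}\label{app:saddle}

Two standard facts \cite[Theorems 1.5.2 and 1.5.3]{BGT} hold under (H1). As $t\to\infty$, for each $s_0>0$,
\begin{equation}\label{eq:RV}
\sup_{s\ge s_0}\Big|\frac{\varphi'(st)}{\varphi'(t)}-s^{-\gamma}\Big|\to0,\qquad\inf_{t_0\le s\le t}\varphi'(s)\sim\varphi'(t).
\end{equation}

\begin{lemma}\label{lem:H1}
Assume \textup{(H1)} and let $0<\lambda_0<1<\lambda_1$. There are $c,C>0$ such that, for large $n$,
\begin{align}
\int_{(1-c)\ell}^\infty e^{f_q}&\le n^{-c}m(q)&&\text{for }0\le q\le\lambda_0q_c,\label{eq:sub}\\
\int_0^te^{f_q}&\le Ce^{f_q(t)}&&\text{for }q\ge\lambda_1q_c,\ t_0\le t\le\ell.\label{eq:super}
\end{align}
\end{lemma}

\begin{proof}
Choose $s_0<1$ with $\lambda_0s_0^{-\gamma}<1$. By Eq.~\eqref{eq:RV}, there is $\kappa\in(0,1)$ such that $f_q'\le-\kappa$ on $[s_0\ell,\infty)$ for all $q\le\lambda_0q_c$. A shift by $d=(1-s_0)\ell/2$ gives $\int_{\ell-d}^\infty e^{f_q}\le e^{-\kappa d}\int_{s_0\ell}^\infty e^{f_q}$. This proves Eq.~\eqref{eq:sub} with $c=\kappa(1-s_0)/2$.

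For $q\ge\lambda_1q_c$, Eq.~\eqref{eq:RV} gives $f_q'\ge\kappa'=(\lambda_1-1)/2$ on $[t_0,\ell]$. Hence $\int_{t_0}^te^{f_q}\le e^{f_q(t)}/\kappa'$. Also, $\int_0^{t_0}e^{f_q}\le e^{q\varphi(t_0)}\le e^{t_0}e^{f_q(t)}$.
\end{proof}

Now assume (H2), and enlarge $t_0$ so that $\varphi''<0$ on $[t_0,\infty)$. For large $q$, the equation $q\varphi'(\tau)=1$ has a unique solution $\tau=\tau(q)>t_0+1$. It increases to infinity with $q$, and $\tau(q_c)=\ell$. The function $f_q$ is concave on $[t_0,\infty)$, with maximum at $\tau$. On $(0,t_0]$ one has $f_q\le q\varphi(t_0)\le f_q(t_0+1)$ for large $q$. Therefore, for large $q$ and $n$,
\[
\Delta(n,q)=f_q(\min\{\tau,\ell\})-f_q(\ell).
\]
When $t/\tau\to1$, one has $f_q''(t)=\varphi''(t)/\varphi'(\tau)\sim-\gamma/\tau$, and so
\begin{equation}\label{eq:quad}
f_q(\tau)-f_q(t)=(1+o(1))\frac{\gamma(t-\tau)^2}{2\tau}.
\end{equation}
Integrating $\varphi''/\varphi'$ gives $\ln(q_c/q)=(\gamma+o(1))\ln(\ell/\tau)$. Together with Eq.~\eqref{eq:quad}, this proves Eq.~\eqref{eq:Deltaq}.

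\begin{lemma}\label{lem:H2}
Under \textup{(H2)}, as $q\to\infty$, $m(q)\sim\sqrt{2\pi\tau/\gamma}\;e^{f_q(\tau)}$. Under the probability density $e^{f_q(t)}/m(q)$, the variable $(t-\tau)\sqrt{\gamma/\tau}$ converges in law to a standard normal variable.
\end{lemma}

\begin{proof}
This is Laplace's method. By Eq.~\eqref{eq:quad}, $f_q(\tau+s\sqrt\tau)-f_q(\tau)\to-\gamma s^2/2$. By concavity, for large $q$ this difference is at most $-\gamma|s|/3$ whenever $|s|\ge1$ and $\tau+s\sqrt\tau\ge t_0$. Dominated convergence therefore applies on $[t_0,\infty)$. The interval $(0,t_0]$ contributes at most $t_0e^{f_q(\tau)}$, which is negligible.
\end{proof}

\section{Iterated logarithm laws for the truncated moment}\label{app:LIL}

\subsection{A ratio inequality}

Let $\Gamma_n(u)=\#\{i\le n:U_i\le u\}$. For an integer $N\ge1$ and $v,\delta\in(0,1)$, let $\mathcal E(N,v,\delta)$ be the event that
\[
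|\Gamma_n(u)-nu|\le\delta nu\qquad\text{for all }n\in[N,2N]\text{ and }u\in[v,1].
\]
The next lemma is a block form of Wellner's inequality \cite{Wellner}. Here $u\vee v=\max\{u,v\}$.

\begin{lemma}\label{lem:ratio}
One has $\Pb(\mathcal E(N,v,\delta)^c)\le C_\delta\exp(-Nv\delta^2/27)$, where $C_\delta$ depends only on $\delta$. On $\mathcal E(N,v,\delta)$, for all $n\in[N,2N]$ and all nonincreasing $g:(0,1)\to[0,\infty)$,
\begin{equation}\label{eq:layer}
\Big|\frac1n\sum_{i\le n}g(U_i\vee v)-\int_0^1g(u\vee v)\,du\Big|\le\delta\int_0^1g(u\vee v)\,du .
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=\delta/3$. For fixed $n$, $\Gamma_n(u)/u$ is a martingale as $u$ decreases from $1$ to $v$. Doob's inequality for its exponentials and the binomial Chernoff estimate give
\[
\Pb\Big(\sup_{u\ge v}\Big|\frac{\Gamma_n(u)}{nu}-1\Big|>\eta\Big)\le2e^{-nv\eta^2/3}.
\]
Apply this on a grid of $O(1/\eta)$ integers of $[N,2N]$, chosen so that each $n\in[N,2N]$ lies between grid points $n'\le n\le n''$ with $n''\le(1+\eta)n'$. The first claim follows from $\Gamma_{n'}\le\Gamma_n\le\Gamma_{n''}$.

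Each level set $\{u:g(u\vee v)>z\}$ is either empty or an interval starting at $0$ and containing $(0,v]$. Its empirical measure is therefore within a factor $1\pm\delta$ of its length. Integration over $z>0$ gives Eq.~\eqref{eq:layer}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:LIL}}

Let $\xi_n=\max_{i\le n}T_i-\ell$ and $X_{\max}=\max_{i\le n}X_i$. The classical laws for exponential maxima \cite{RS} state that, almost surely,
\begin{equation}\label{eq:max}
\limsup\frac{\xi_n}{\ln\ell}=1,\qquad\liminf\frac{\xi_n}{\ln\ln\ell}=-1 .
\end{equation}
Write $f=f_q$, $\lambda=q/q_c$ and $\Lambda=\max\{1,\lambda\}$. All terms $o(1)$ below are uniform in $q$. By Eq.~\eqref{eq:RV}, $q\varphi'(t)=(1+o(1))\lambda$ for $|t-\ell|\le2\ln\ell$. In particular, almost surely,
\begin{equation}\label{eq:Xmax}
X_{\max}^q/n=\exp\big(f(\ell)+(1+o(1))\lambda\xi_n\big).
\end{equation}

Put $v=500\ln\ell/n$ and $a=\ln(nv)\sim\ln\ln\ell$, and let
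\[
W=\int_0^1Q(u\vee v)^q\,du=\int_0^{\ell-a}e^f+e^{f(\ell-a)} .
\]
Apply Lemma~\ref{lem:ratio} to the events $\mathcal E(N,250\ln\ln N/N,1/2)$ with $N=2^k$. The failure probabilities are $O(k^{-2})$. Hence, almost surely, for all large $n$ and all $q\ge0$,
\begin{equation}\label{eq:sandwich}
\tfrac12W\le S(n,q)\le\tfrac32W+\tfrac32vX_{\max}^q,\qquad\xi_n\ge-a .
\end{equation}
The last inequality expresses $\Gamma_n(v)\ge1$.

\emph{Upper bound.} As $v\ge2/n$, one has $vQ(v)^q\le2\int_{1/n}^vQ^q$, so $W\le2M_T$. As $f'\le2\lambda$ on $[\ell-1/\Lambda,\ell]$, one also has
\begin{equation}\label{eq:MTlow}
M_T\ge e^{f(\ell)-2}/\Lambda .
\end{equation}
With $\xi_n^+=\max\{\xi_n,0\}$, Eqs.~\eqref{eq:Xmax} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:Dup}
D(n,q)\le(1+o(1))\lambda\xi_n^++a+\ln\Lambda+3 .
\end{equation}

\emph{Lower bound.} On $[\ell-a,\ell]$ one has $f\le f(\ell-a)+a\mu$, where $\mu=((1+o(1))\lambda-1)^+$. Since $W\ge e^{f(\ell-a)}$, it follows that $M_T\le(1+a)e^{a\mu}W$. Thus
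\begin{equation}\label{eq:Dlow}
D(n,q)\ge-a\big((1+o(1))\lambda-1\big)^+-\ln(2+2a).
\end{equation}
Eqs.~\eqref{eq:max}, \eqref{eq:Dup} and \eqref{eq:Dlow} show that the upper limit in Eq.~\eqref{eq:LIL} is at most $1$.

\emph{Sharpness.} Let $\lambda\ge\lambda_1>1$. Eq.~\eqref{eq:super} gives $M_T\le Ce^{f(\ell)}$. Together with $\xi_n\ge-a$, it also gives $W\le(C+1)vQ(v)^q\le(C+1)vX_{\max}^q$. Combine these bounds with $S\ge X_{\max}^q/n$ and Eqs.~\eqref{eq:Xmax}--\eqref{eq:MTlow}. For a constant $C'$ that does not depend on $n$ or $q$,
\begin{equation}\label{eq:Dsuper}
(1+o(1))\lambda\xi_n-C'\le D(n,q)\le(1+o(1))\lambda\xi_n+a+\ln\lambda+C' .
\end{equation}
With Eq.~\eqref{eq:max}, this proves the first limit in Eq.~\eqref{eq:LIL2}, and hence equality in Eq.~\eqref{eq:LIL}.

Along a subsequence where $\xi_n\sim-a$, Eq.~\eqref{eq:Dsuper} gives $D\le-(\lambda-1)a+o(\lambda a)$. Eq.~\eqref{eq:Dlow} gives $D\ge-(\lambda-1)a-o(\lambda a)$ along all $n$. Since $\lambda/(\lambda-1)$ is bounded, the second limit follows. \qed

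\subsection{Proof of Corollary~\ref{cor:range}}

The first claim follows from Eq.~\eqref{eq:LIL}. Suppose that Eq.~\eqref{eq:range} fails. By Eq.~\eqref{eq:RV}, $q_c\,\ell/\ln\ell$ changes by a bounded factor between $n$ and $n^2$. As $q_n$ is nondecreasing, there is then $c>0$ such that
\[
\mathcal N=\{n:q_n\ge c\,q_c(n)\,\ell/\ln\ell\}
\]
contains infinitely many intervals $[n,n^2]$. Each contributes $\ln2+o(1)$ to $\sum_{n\in\mathcal N}1/(n\ell)$, so this sum diverges. The events $\{T_n>\ell+\ln\ell\}$ are independent and have probability $1/(n\ell)$. Almost surely they occur for infinitely many $n\in\mathcal N$. At those times Eq.~\eqref{eq:Dsuper} gives $D(n,q_n)\ge(c-o(1))\ell$. \qed

\section{The distribution-free criterion}\label{app:general}

Let $g_q=Q^q/m(q)$. This function is positive and nonincreasing, has integral $1$, and $g_q(U_i)$ has the law of $Z_q$. In Theorem~\ref{th:general}, (b) clearly implies (a).

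\subsection{Sufficiency: (c) implies (b)}

Fix $\delta\in(0,1/24]$ and put $\eps=\delta^4/108$. For $N=2^k$, choose $r=r_k\in[2N,4N)$ minimizing $\Pi(\eps r,q_r)$, and call the minimum $\pi_k$. Eq.~\eqref{eq:series} gives $\sum\pi_k<\infty$. Put
\[
\sigma=\sigma_k=\min\{-\ln\pi_k,\,2\ln k\},\qquad x=\eps r,\qquad b=x/\sigma,\qquad v=\delta^2/b .
\]
Then $\sum e^{-\sigma_k}<\infty$ and $v\to0$. Write $g=g_{q_r}$, $Z=g(U)$ with $U$ uniform, and $Z_i=g(U_i)$. Below, $k$ is large.

\emph{Step 1: the largest observations at order $q_r$.} By Eq.~\eqref{eq:Pi}, $\Pb(Z>x/j)\le(2j/x)e^{-\sigma/j}$ for every $j\ge1$. Taking $j=1$, and then $j=\lceil x/z\rceil\le2x/z$, gives
\begin{equation}\label{eq:tail}
r\,\Pb(Z>x)\le\frac2\eps e^{-\sigma},\qquad\Pb(Z>z)\le\frac4ze^{-z/(2b)}\quad(0<z\le x).
\end{equation}
Let $V=Z\one_{\{U\le v,\,Z\le x\}}$, and define $V_i$ likewise. Bounding a minimum by a geometric mean gives, for $s>0$,
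\[
\Pb(V>bs)\le\frac1b\min\Big\{\delta^2,\frac4se^{-s/2}\Big\}\le\frac{2\delta}{b\sqrt s}e^{-s/4}.
\]
Therefore
\[
\E e^{V/(8b)}-1=\frac18\int_0^\infty e^{s/8}\,\Pb(V>bs)\,ds\le\frac{2\delta\sqrt{8\pi}}{8b}\le\frac{11\delta}{8b}.
\]
It follows that $\E V\le11\delta$ and, by Markov's inequality, that
\begin{equation}\label{eq:chernoff}
\Pb\Big(\sum_{i\le r}V_i>12\delta r\Big)\le e^{-\delta r/(8b)}=e^{-\delta\sigma/(8\eps)}\le e^{-\sigma}.
\end{equation}
Moreover, by Eq.~\eqref{eq:tail} and the first part of (c),
\begin{equation}\label{eq:topmean}
\int_0^vg\le\E V+r\,\Pb(Z>x)+\E[Z;Z>r]\le12\delta\le\tfrac12 .
\end{equation}

\emph{Step 2: lower orders.} For $0\le q\le q_r$, the ratio $g_q/g$ is proportional to $Q^{q-q_r}$, so it is nondecreasing. For $u\le v$, Eq.~\eqref{eq:topmean} then gives
\[
1\ge\int_v^1g_q\ge\frac{g_q(u)}{g(u)}\int_v^1g\ge\frac{g_q(u)}{2g(u)}.
\]
Hence $g_q\le2g$ on $(0,v]$, and $1-24\delta\le\int_0^1g_q(u\vee v)\,du\le1$.

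\emph{Step 3: conclusion.} Since $r\le4N$, the choice of $\eps$ gives $Nv\delta^2/27\ge\sigma$. Apply the Borel--Cantelli lemma to Lemma~\ref{lem:ratio} and Eqs.~\eqref{eq:tail} and \eqref{eq:chernoff}. Almost surely, for all large $k$, the event $\mathcal E(N,v,\delta)$ holds and
\[
\sum_{i\le r}Z_i\one_{\{U_i\le v\}}\le12\delta r .
\]
Let $N\le n\le2N$ and $q\le q_n$. Then $n\le r$ and $q\le q_r$, so Step 2 yields
\[
0\le\frac{S(n,q)}{m(q)}-\frac1n\sum_{i\le n}g_q(U_i\vee v)\le\frac2N\cdot12\delta r\le96\delta .
\]
With Eq.~\eqref{eq:layer}, this gives $1-25\delta\le S(n,q)/m(q)\le1+97\delta$. Letting $\delta\to0$ along a sequence proves (b). \qed

\subsection{Necessity: (a) implies (c)}

\emph{Step 1: truncated means.} Let $Z_i=g_{q_n}(U_i)$ and $\bar Z_n=\sum_{i\le n}Z_i/n$. This average is nonnegative, has mean $1$ and tends to $1$, so $\E|\bar Z_n-1|\to0$. The variable $\bar Z_n'=\bar Z_n-Z_1/n$ is independent of $Z_1$ and tends to $1$ in probability. For $\eta>0$, exchangeability gives
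\begin{align*}
\E[Z_1;Z_1>\eta n]\;\Pb(\bar Z_n'\ge1-\eta/2)&\le\E[Z_1;\bar Z_n\ge1+\eta/2]\\
&=\E[\bar Z_n;\bar Z_n\ge1+\eta/2]\le(1+2/\eta)\,\E|\bar Z_n-1| .
\end{align*}
Therefore
\begin{equation}\label{eq:UI}
\E[Z_{q_n};Z_{q_n}>\eta n]\to0\qquad\text{for every }\eta>0 .
\end{equation}
This contains the first part of (c).

Eq.~\eqref{eq:UI} also gives a weak law under conditioning. Let $0\le w\le1/2$ and $d\le n$. Let $V_1,\dots,V_d$ be independent copies of $g_{q_n}(U')$, with $U'$ uniform on $(w,1)$. Split each $V_i$ at the level $\eta n$, and bound the variance of the lower part by $2\eta n$. This gives
\begin{equation}\label{eq:weak}
\E\Big|\frac1n\sum_{i\le d}(V_i-\E V_i)\Big|\le\sqrt{2\eta}+4\,\E[Z_{q_n};Z_{q_n}>\eta n].
\end{equation}
The left-hand side thus tends to $0$, uniformly in $w$ and $d$.

\emph{Step 2: deviations in one block.} Suppose that the series in Eq.~\eqref{eq:series} diverges for some $\eps\in(0,1]$. Choose $r=r_k\in[2^k,2^{k+1})$ maximizing $\Pi(\eps r,q_r)$, and call the maximum $\pi_k$. Then $\sum\pi_k=\infty$. So there is a set $\mathcal K$ of integers of the same parity such that $\pi_k>2^{-k}$ on $\mathcal K$ and $\sum_{k\in\mathcal K}\pi_k=\infty$. The blocks $B_k=\{i:r_k/2<i\le r_k\}$, $k\in\mathcal K$, are disjoint.

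Fix a large $k\in\mathcal K$, and now put $x=\eps r$, $g=g_{q_r}$, $Z_i=g(U_i)$ and $d=|B_k|=\lceil r/2\rceil$. Let $j$ attain the maximum in Eq.~\eqref{eq:Pi}. Then
\[
\pi_k=(\alpha/2)^j,\qquad\text{where }\alpha=\frac xj\,\Pb\Big(Z_1>\frac xj\Big)\in(0,1],
\]
and in particular $j<k$. Set $w=\alpha j/(2d)$. As $x\le2d$, one has $w\le\Pb(Z_1>x/j)$, so $U_i<w$ implies $Z_i>x/j$.

The count $\nu=\#\{i\in B_k:U_i<w\}$ is binomial with mean $\alpha j/2$. Using $j^2/d\to0$ and $j!\le e\sqrt j\,(j/e)^j$, one finds
\[
\Pb(\nu=0)\sim e^{-\alpha j/2}\ge2^{-j}\ge\pi_k,\qquad
\Pb(\nu=j)\sim\pi_k\frac{j^j}{j!}e^{-\alpha j/2}\ge\frac{\pi_k}e .
\]
Let $\beta=\int_0^wg$. Condition on either of these two events. By Eq.~\eqref{eq:weak}, the indices with $U_i\ge w$ contribute $(1-\beta)/2+o_{\Pb}(1)$ to $\Sigma_k=r^{-1}\sum_{i\in B_k}Z_i$. There are two cases.
\begin{itemize}
\item If $\beta\ge\eps$, then given $\nu=0$ one has $\Sigma_k\le(1-\eps)/2+o_{\Pb}(1)$.
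\item If $\beta<\eps$, then given $\nu=j$ the other $j$ indices contribute at least $x/r=\eps$. Hence $\Sigma_k\ge(1+\eps)/2-o_{\Pb}(1)$.
\end{itemize}
In both cases, $A_k=\{|\Sigma_k-1/2|>\eps/3\}$ satisfies $\Pb(A_k)\ge\pi_k/3$ for large $k\in\mathcal K$. These events are independent, so almost surely infinitely many occur.

\emph{Step 3: from blocks to the whole sample.} This step is a classical argument (cf.~\cite{BKS}). Let $A_k'$ be the event that $|r^{-1}\sum_{i\le r/2}Z_i-1/2|\le\eps/6$. By Eq.~\eqref{eq:weak} with $w=0$, $\Pb(A_k')\to1$. Moreover, $A_k'$ is independent of the family $(A_l)_{l\ge k}$, all indices being in $\mathcal K$. Splitting according to the last $k\in[k_0,k_1]$ at which $A_k$ occurs gives
\[
\Pb\Big(\bigcup_{k_0\le k\le k_1}(A_k\cap A_k')\Big)\ge\inf_{k\ge k_0}\Pb(A_k')\ \Pb\Big(\bigcup_{k_0\le k\le k_1}A_k\Big).
\]
Let $k_1\to\infty$ and then $k_0\to\infty$. Almost surely, $A_k\cap A_k'$ occurs infinitely often. On this event $|\bar Z_{r_k}-1|>\eps/6$, which contradicts (a). \qed

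\section{The integral test}\label{app:test}

Since $ug_q(u)\le1$, the inequality $g_q(u)>z$ forces $u<1/z$. Hence, for $z\ge1$ and $\eta>0$,
\begin{equation}\label{eq:compare}
z\,\Pb(Z_q>z)\le\E[Z_q;Z_q>z]\le\int_0^{1/z}g_q\le\eta+\E[Z_q;Z_q>\eta z].
\end{equation}
The integral equals $m(q)^{-1}\int_{\ln z}^\infty e^{f_q}$. For $z=n$ it is $1-M_T(n,q)/m(q)$.

\subsection{Proof of Theorem~\ref{th:test}(i)}

Suppose that $q_n$ is admissible. Eqs.~\eqref{eq:UI} and \eqref{eq:compare} give $M_T/m\to1$. The term $j=1$ gives $\Pi(n,q_n)/n\ge\Pb(Z_{q_n}>n)/2$, so the series in Eq.~\eqref{eq:oneterm} converges by Theorem~\ref{th:general}.

Conversely, assume Eq.~\eqref{eq:oneterm}. The first part of (c) follows from Eq.~\eqref{eq:compare}. For the second, it suffices to find $c>0$ such that, for each $\eps\in(0,1]$, all large $n$ and all $q\ge0$,
\begin{equation}\label{eq:reduce}
\Pi(\eps n,q)\le C_\eps\big(n\,\Pb(Z_q>n)+n^{-c}\big).
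\end{equation}
Put $z=\eps n/j$. The $j$-th term of $\Pi(\eps n,q)$ is at most $2^{-j}z\,\Pb(Z_q>z)$. For $j>\ell$ this is at most $n^{-\ln2}$, so let $j\le\ell$. Then $\eps n/\ell\le z\le n$.

If $q\le q_c/2$, Eqs.~\eqref{eq:compare} and \eqref{eq:sub} give $z\,\Pb(Z_q>z)\le n^{-c}$.

If $q\ge q_c/2$, Eq.~\eqref{eq:RV} gives $q\varphi'\ge\kappa=2^{-\gamma-2}$ on $[\ell/2,2\ell]$. Let $t(z)=-\ln\Pb(Z_q>z)\in[0,\infty]$, so that $t(z)\ge\ln z\ge\ell/2$. For $t(z)<t<t(n)$ one has $z<g_q(e^{-t})\le n$, so $q\varphi$ varies by at most $\ln(n/z)$ on this interval. Hence $\min\{t(n),2\ell\}\le t(z)+\kappa^{-1}\ln(n/z)$, and
\[
z\,\Pb(Z_q>z)\le(j/\eps)^{1/\kappa}\max\{n\,\Pb(Z_q>n),\,1/n\}.
\]
Since $2^{-j}j^{1/\kappa}$ is bounded, Eq.~\eqref{eq:reduce} follows.

Finally, if $\limsup q_n/q_c<1$, then $n\,\Pb(Z_{q_n}>n)\le1-M_T/m\le n^{-c}$ by Eq.~\eqref{eq:sub}, so Eq.~\eqref{eq:oneterm} holds. If $\limsup q_n/q_c>1$, then Eq.~\eqref{eq:super} gives $M_T\le Ce^{f_{q_n}(\ell)}\le C(m-M_T)$ along a subsequence, so it fails. \qed

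\subsection{Proof of Theorem~\ref{th:test}(ii)}

Let $q_n^-=1/\varphi'(\ell-\ell^{2/3})$. This sequence is eventually increasing, and $\Delta(n,q_n^-)\sim\gamma\ell^{1/3}/2$ by Eq.~\eqref{eq:quad}. In particular, $q_n^-$ satisfies Eq.~\eqref{eq:test}. By Lemma~\ref{lem:H2}, uniformly in $q_n^-\le q\le q_c$,
\begin{equation}\label{eq:mDelta}
n\,m(q)\sim\sqrt{2\pi\ell/\gamma}\;e^{\Delta(n,q)}e^{qy^\dagger}.
\end{equation}

\emph{Convergent case.} Replacing $q_n$ by $\max\{q_n,q_n^-\}$ preserves Eq.~\eqref{eq:test}, and admissibility passes to smaller sequences. So, to prove admissibility, assume $q_n\ge q_n^-$. The first point is that
\begin{equation}\label{eq:far}
(\ell-\tau(q_n))/\sqrt\ell\to+\infty .
\end{equation}
Otherwise, $\tau(q_n)\ge\ell-A\sqrt\ell$ for some $A>0$ and infinitely many $n$. For such $n$ and $\ell\le\ln n'\le\ell+\sqrt\ell$, Eq.~\eqref{eq:quad} gives
\[
\Delta(n',q_{n'})\le\Delta(n',q_n)\le\gamma(A+1)^2 .
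\]
The sum of $1/(n'\sqrt{\ln n'})$ over these $n'$ tends to $1$, which contradicts Eq.~\eqref{eq:test}.

By Eq.~\eqref{eq:far} and Lemma~\ref{lem:H2}, $M_T/m\to1$, and $q_n\le q_c$ for large $n$. Thus $q_n\varphi'\le1$ on $[\ell,\infty)$. For $K\ge1$, this gives
\[
\Pb\big(X^{q_n}>Ke^{q_ny^\dagger}\big)\le\Pb(T_1>\ell+\ln K)=\frac1{nK}.
\]
With Eq.~\eqref{eq:mDelta}, one obtains $\Pb(X^{q_n}>n\,m(q_n))\le Ce^{-\Delta(n,q_n)}/(n\sqrt\ell)$. Part (i) now shows that $q_n$ is admissible. Applied to the original sequence, part (i) also gives $M_T\sim m$, so $S/M_T\to1$ a.s.

\emph{Divergent case.} The terms with $\Delta(n,q_n)>\ln\ell$ are summable. So the series diverges along $\mathcal N=\{n:\Delta(n,q_n)\le\ln\ell\}$, and $q_n\ge q_n^-$ for large $n\in\mathcal N$. For all $q\ge q_n^-$,
\[
n\,M_T(n,q)\le C\sqrt\ell\,e^{\Delta(n,q)}e^{qy^\dagger}.
\]
This follows from Eq.~\eqref{eq:mDelta} when $q\le q_c$. It extends to $q>q_c$ because $M_T(n,q)e^{-qy^\dagger}$ is nonincreasing in $q$. Also, (H2) gives
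\[
q\varphi'(t)\ge\frac{\varphi'(\ell+3\ln\ell)}{\varphi'(\ell-\ell^{2/3})}\ge1-2\gamma\ell^{-1/3}\qquad(\ell\le t\le\ell+3\ln\ell).
\]
Fix $B>1$ and put $K_n=BC\sqrt\ell\,e^{\Delta(n,q_n)}$. For large $n\in\mathcal N$ one has $0<1+\ln K_n\le3\ln\ell$. The event $\{T_n>\ell+1+\ln K_n\}$ therefore implies $q_n(Y_n-y^\dagger)\ge\ln K_n$, and hence
\[
S(n,q_n)\ge X_n^{q_n}/n\ge B\,M_T(n,q_n).
\]
These events are independent, and their probabilities $1/(enK_n)$ have a divergent sum over $\mathcal N$. As $B$ is arbitrary, $\limsup S/M_T=\infty$ a.s. By part (i), admissibility would force $S/M_T\to1$, so $q_n$ is not admissible. \qed

\subsection{The range $0<c<1$}

For $q_n=q_n^{(c)}$ with $c>0$, one has $\ell-\tau(q_n)\sim c\sqrt{\ell\ln\ell/\gamma}$. Lemma~\ref{lem:H2} and Eq.~\eqref{eq:compare} then give $M_T\sim m$ and Eq.~\eqref{eq:UI}. By Eq.~\eqref{eq:weak} with $w=0$ and $d=n$, $S/m\to1$ in probability. For $c<1$, Theorem~\ref{th:test}(ii) gives $\limsup S/m=\infty$ a.s.

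\section{Estimation of $q_c$: proof of Proposition~\ref{prop:est}}\label{app:est}

Let $c>1$ and $q=q_n^{(c)}$. By Corollary~\ref{cor:c}, $S(n,q)\sim m(q)$ a.s. Eqs.~\eqref{eq:Deltaq}, \eqref{eq:Xmax} and \eqref{eq:mDelta} then give
\[
\ln R(n,q_n^{(c)})=\xi_n-\frac{1+c^2}2\ln\ell+o(\ln\ell)\qquad\text{a.s.}
\]
By Eq.~\eqref{eq:max}, all limit points of $\xi_n/\ln\ell$ lie in $[0,1]$. Therefore, almost surely,
\[
\liminf\frac{\ln R(n,q_n^{(3/2)})}{\ln\ell}\ge-\frac{13}8>-2,\qquad
\limsup\frac{\ln R(n,q_n^{(5/2)})}{\ln\ell}\le-\frac{21}8<-2 .
\]
Since $R(n,\cdot)$ is nondecreasing, $q_n^{(5/2)}\le\hat q_n\le q_n^{(3/2)}$ for large $n$. The two limits follow from Eq.~\eqref{eq:qcc} and the admissibility of $q_n^{(3/2)}$. \qed

\end{document}
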